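# Can an oversampler avoid both copying and boundary bias? Minimax limits for SMOTE and every other generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakho, Malherbe and Scornet identified two defects of SMOTE: its samples stay close to the original ones, and its density vanishes at the boundary of the minority support. We determine how far any procedure can reduce both at once. Consider $n$ samples from a smooth density on an unknown convex subset of $\mathbb R^d$, $d\ge2$. Call a synthetic point a copy if it lies within distance $r=O(n^{-1/d})$ of a sample. We prove that the minimax total variation bias of an oversampler that never copies is of order $r\,n^{-1/(d+1)}$. This order persists until the permitted fraction of copies is of order $n^{-2/(d+1)}$, and then drops to $r^2$. A variant that slides samples along an estimated boundary attains both rates. At the nearest neighbor scale its bias is of order $n^{-1/d-1/(d+1)}$, whereas SMOTE and Multivariate Gaussian SMOTE have bias at least of order $n^{-1/d}$.

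## 1 INTRODUCTION

Oversampling rebalances a data set by adding points to the minority class. The added points should follow the minority distribution, and they should be new. Random Over Sampling (ROS), which duplicates samples, meets the first requirement exactly and fails the second. SMOTE (Chawla et al., 2002) seeks a compromise by interpolating between a sample and one of its $K$ nearest neighbors.

Sakho et al. (2026) examine this compromise through the law of one synthetic point, averaged over the training set. They show that a SMOTE point lies within about $(K/n)^{1/d}$ of an original sample (their Corollary 3.5). They also show that its density vanishes at the boundary when the support is a ball (their Theorem 3.6). Raising $K$ eases the first defect and worsens the second. They therefore propose Multivariate Gaussian SMOTE (MGS), which may leave the convex hull of the data, with the aim of limiting both.

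This leaves open whether the conflict is particular to SMOTE. We show that every oversampler faces it, and we find its exact order.

**Contributions**

- We prove an inequality between the boundary bias and the copy rate of an arbitrary oversampler (Theorem 3.3). It already holds for uniform distributions on smooth perturbations of a ball.
- We construct a sliding oversampler that matches this bound on all convex supports, with no logarithmic loss (Theorem 4.1). This gives the minimax bias, together with a phase transition in the permitted copy rate (Theorem 3.5).
- We show that SMOTE and MGS miss the optimal bias by a polynomial factor for every $K\le n/2$ (Proposition 3.6).

## 2 RELATED WORKS

Three lines of work bear on our results: the theory of SMOTE, generation without copying, and support estimation.

Elreedy et al. (2024) compute the SMOTE density, on which Sakho et al. (2026) build. Kamalov et al. (2026) give further convergence results. Ahmad et al. (2025) and Xia and Klusowski (2026) bound the excess risk of classifiers trained after SMOTE, with an error term of order $(K/n)^{1/d}$ up to logarithms. These results concern given procedures and do not limit what another one could achieve.

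Bhattacharjee et al. (2023) formalize data copying. Vardanyan et al. (2024) obtain generators at Wasserstein distance of order $n^{-1/d}$ from both the empirical and the true distribution. Raskhodnikova et al. (2021) judge a private sampler by the total variation error of its averaged output law. The closest work is Bi et al. (2026), who use the same criterion to find the price of novelty for nearly equally likely cells. Their first-order price comes from small unknown variations of the cell probabilities. Our Lemma 3.4 is a continuous form of that mechanism, and we do not claim it as new. Our main term has a different cause, since it is present when the density is constant and only the support is unknown. As far as we know, this term, its phase transition and the matching construction are new.

The minimax rate for estimating a convex support in volume is $n^{-2/(d+1)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). We borrow from this literature the idea of denting a ball in many places. Testing between dents cannot prove our lower bound, because ROS has zero bias without estimating anything. Our argument is closer to Baldin and Reiß (2016), who prove that the convex hull is a complete statistic. We use the same likelihood identity to obtain a quantitative statement about nearly unbiased generators.

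## 3 A STUDY OF GENERAL OVERSAMPLERS

**Notations** The dimension $d\ge2$ is fixed. We write $B(z,r)$ for a closed Euclidean ball, $\mathrm{Vol}$ for Lebesgue measure and $c_d=\mathrm{Vol}(B(0,1))$. Throughout,
$$h=n^{-1/(d+1)}.$$
We fix an arbitrary $\alpha>0$ and mostly consider radii $r\le\alpha n^{-1/d}$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $\alpha$ and the parameters of Assumption 3.1, as does the threshold implicit in "$n$ large".

### 3.1 Oversamplers, bias and copies

Let $X_1,\dots,X_n$ be i.i.d. minority samples with density $f$ and law $\mu$. An *oversampler* is any randomized measurable map from these samples to a point $Z\in\mathbb R^d$. Majority samples drawn from a fixed law count as extra randomness. The definition therefore covers Borderline SMOTE, cross-validated choices of $K$, GANs and diffusion models.

As in Sakho et al. (2026), we study the unconditional law $\nu$ of $Z$. We call $Z$ an *$r$-copy* if $\min_i\|Z-X_i\|\le r$. The *bias* and the *copy rate* are
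$$b(f)=\sup_{A}|\nu(A)-\mu(A)|,\qquad p_r(f)=\mathbb P(Z\text{ is an }r\text{-copy}).$$

**Assumption 3.1.** Fix $\beta\in(0,2]$, $L>0$, $\rho\in(0,1)$ and $0<C_1<1/c_d<C_2$. The density is $f=\varphi\mathbf 1_{\mathcal X}$, where:

- $\mathcal X$ is compact and convex, with $B(0,\rho)\subset\mathcal X\subset B(0,1)$;
- $\varphi:\mathbb R^d\to[C_1,C_2]$ is $\beta$-Hölder with constant $L$. For $\beta>1$, this means that $\nabla\varphi$ is $(\beta-1)$-Hölder with constant $L$.

Let $\mathcal F$ be the class of these densities. The minimax bias under a copy budget $p$ is
$$\mathcal B_n(r,p)=\inf\Big\{\sup_{f\in\mathcal F}b(f)\ :\ \text{oversamplers with }\sup_{f\in\mathcal F}p_r(f)\le p\Big\}.$$

### 3.2 Theoretical results on all oversamplers

A short argument shows that vanishing at the boundary does not depend on the use of neighbors or segments.

**Lemma 3.2.** *Fix $n$ and an oversampler whose output lies in the convex hull of the samples and is almost surely not one of them. Under $\mathbb P_R$, let the samples be uniform on $B(0,R)$. Then*
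$$\lim_{\varepsilon\to0}\ \int_{1/2}^1\frac{\mathbb P_R(\|Z\|\ge R-\varepsilon)}{\varepsilon}\,dR=0 .$$

Appendix A.1 contains the proof. For an original sample, the same limit equals $d\ln2$. The next result drops the convex hull condition and quantifies the effect.

**Theorem 3.3.** *Let $n$ be large and $0<r\le h$. For every oversampler, there is a convex body with $C^\infty$ boundary and principal curvatures in $[1/2,2]$ whose uniform density $f$ belongs to $\mathcal F$ and satisfies*
$$\frac{b(f)}{r\,n^{-1/(d+1)}}+\frac{p_r(f)}{n^{-2/(d+1)}}\ \ge\ c .$$

The proof, in Appendix A.2, counts only the bias and the copies located within $O(h^2)$ of the boundary. Informally, the data reveal the tangent plane only up to an angle $h$, so moving a point by $r$ blurs the edge of the distribution over a width $rh$. The other scale, $h^2$, is the order of the fraction of samples that are vertices of their convex hull (Bárány and Larman, 1988).

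A second cost arises in the interior when the density is not constant. It is proved in Appendix A.3.

**Lemma 3.4.** *For $n$ large, $0<r\le\alpha n^{-1/d}$ and $p\le c/\log n$, we have $\mathcal B_n(r,p)\ge c\,r^\beta$.*

Our main result states that there are no other costs.

**Theorem 3.5.** *There are constants $c,C$ such that, for $n$ large and $0<r\le\alpha n^{-1/d}$,*
$$\mathcal B_n(r,p)\asymp\begin{cases}r^\beta+r\,n^{-1/(d+1)}&\text{if }\ 0\le p\le c\,n^{-2/(d+1)},\\[2pt] r^\beta&\text{if }\ C\,n^{-2/(d+1)}\le p\le c/\log n.\end{cases}$$

The lower bounds follow from Theorem 3.3 and Lemma 3.4, and the upper bounds from Theorem 4.1 below.

Take $\beta=2$. A copy budget of $ch^2$ is then worth no more, in order of magnitude, than a budget of zero. Multiplying this budget by a constant lowers the bias from $rh$ to $r^2$, which is a polynomial gain.

At the scale $r\asymp n^{-1/d}$ of default SMOTE, the optimal bias without copies is $n^{-1/d-1/(d+1)}$. This is below the rate $n^{-2/(d+1)}$ at which the support can be estimated.

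### 3.3 The case of SMOTE and MGS

Both procedures draw a central point $X_c$ uniformly among the samples. SMOTE returns a uniform point on the segment from $X_c$ to one of its $K$ nearest neighbors, chosen uniformly. MGS draws from the Gaussian law with the empirical mean and covariance of $X_c$ and these $K$ neighbors.

**Proposition 3.6.** *Let $f$ be uniform on $B(0,1)$, $n$ large and $1\le K\le n/2$. For both SMOTE and MGS, $b(f)\ge c\,(K/n)^{1/d}$.*

The proof, in Appendix A.4, shows that SMOTE loses this much mass next to the boundary, while MGS places this much mass outside the support. In the plane, both have bias at least of order $n^{-1/2}$. For $\beta=2$, the optimum without copies at the same scale is $n^{-5/6}$.

## 4 A SLIDING VARIANT OF SMOTE

Theorem 3.3 suggests moving the central point parallel to an estimate of the boundary. The point must also avoid all the other samples, and doing so must not create further bias. We slide it to the first free position, as in linear probing. The boundary is estimated only from samples that cannot obstruct the slide.

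### 4.1 Construction

**Charts** For a unit vector $\theta$, choose orthonormal coordinates $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ with $y=z\cdot\theta$. As $\theta$ varies, the cylinders $\{\|x\|<\rho/8,\ -\rho/8<y<2\}$ cover $B(0,1)$. Fix a finite subcover $V_1,\dots,V_J$. Fix smooth functions $w_j\ge0$, compactly supported in $V_j$, that sum to one on $B(0,1)$. What follows is written in the coordinates of one chart.

**Flattening** Let $H$ be compact and convex with $B(0,\rho)\subset H\subset B(0,1)$. The function $g_H(x)=\max\{y:(x,y)\in H\}$ is concave on $\{\|x\|\le\rho\}$, with values in $[0,1]$. It is therefore $\Lambda$-Lipschitz on $\{\|x\|\le\rho/2\}$, where $\Lambda=2/\rho$. We keep its values on this smaller ball and extend it to $\mathbb R^{d-1}$ by nearest-point projection. Note that
$$(x,y)\in H\iff y\le g_H(x),\qquad\text{for }\|x\|\le\rho/2,\ y\ge-\rho/2. \tag{1}$$
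The map $\Psi(x,y)=(x,\,y-g_H(x))$ is a volume-preserving bijection of $\mathbb R^d$.

**Boxes and colors** Set
$$Q=\{(x,t):\|x\|\le r,\ |t|\le(1+\Lambda)r\},\qquad v=(4r,0,\dots,0).$$
The *color* of a point is $\lfloor x_1/r\rfloor$ modulo $4$. We use three facts.

- If $\|z-z'\|\le r$, then $\Psi(z')\in\Psi(z)+Q$.
- The boxes $\zeta+kv+Q$, $k\in\mathbb Z$, are disjoint, and their centers share one color.
- A box whose center has color $i$ contains no point of color $i+2$.

> **Algorithm 1: Sliding oversampler**
>
> **Require:** samples $X_1,\dots,X_n$, radii $r$ and $\rho$
>
> 1. Draw $X_c$ uniformly among the samples, a chart $j$ with probability $w_j(X_c)$, and a uniform sign $\sigma$.
> 2. Let $i$ be the color of $X_c$. Let $H$ be the convex hull of $B(0,\rho)$ and the samples of color $i+2$, and let $\Psi$ be its flattening.
> 3. Find the smallest $k\ge1$ such that $\Psi(X_c)+\sigma kv+Q$ contains none of $\Psi(X_1),\dots,\Psi(X_n)$.
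> 4. **Return** $Z=\Psi^{-1}(\Psi(X_c)+\sigma kv)$.

Step 3 ends after at most $n$ trials. Call a sample $(x,y)$ *exposed* if $y>g_H(x)$. The *lazy version* of Algorithm 1 returns $X_c$ itself when $X_c$ is exposed. Otherwise it runs as above, ignoring exposed samples in Step 3.

### 4.2 Guarantees

**Theorem 4.1.** *Let $n$ be large, $0<r\le\alpha n^{-1/d}$ and $f\in\mathcal F$.*

1. *Algorithm 1 satisfies $p_r(f)=0$ and $b(f)\le C\,(r^\beta+r\,n^{-1/(d+1)})$.*
2. *Its lazy version satisfies $p_r(f)\le C\,n^{-2/(d+1)}$ and $b(f)\le C\,r^\beta$.*

Appendix A.5 contains the proof. The boundary need not be smooth, and the algorithm does not use $\beta$ or $L$.

Sakho et al. (2026) measure diversity by the mean distance from $Z$ to the data, divided by the same quantity for a fresh sample. The denominator is at most $6n^{-1/d}$, by the packing bound in the proof of their Corollary 3.5. With $r=6n^{-1/d}$, Algorithm 1 thus has diversity at least one.

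## 5 CONCLUSION AND PERSPECTIVES

No modification of SMOTE can remove both copying and the boundary artifact. The unavoidable bias is nevertheless polynomially smaller than that of SMOTE or MGS. Its boundary term disappears once a fraction of order $n^{-2/(d+1)}$ of copies is allowed.

Our results concern the averaged law of one synthetic point in fixed dimension. We ran no experiments and make no claim about predictive performance. Three questions remain: the exact constant of the transition, the rates for nonconvex supports, and whether the optimum can be reached without ever leaving the convex hull of the data.

## References

Ahmad, T., Kalan, M. M., Portier, F. and Stupfler, G. (2025). Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. *NeurIPS*.

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126.

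Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35.

Bhattacharjee, R., Dasgupta, S. and Chaudhuri, K. (2023). Data-copying in generative models: a formal framework. *ICML*.

Bi, Y., Yang, H., Cai, J., Li, Z., Fang, Y. and Calhoun, V. D. (2026). Copying up to coincidence: sharp prices of novelty and privacy in generative sampling. arXiv:2612.11857.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17.

Brunel, V.-E. (2020). Deviation inequalities for random polytopes in arbitrary convex bodies. *Bernoulli*, 26.

Chawla, N. V., Bowyer, K. W., Hall, L. O. and Kegelmeyer, W. P. (2002). SMOTE: synthetic minority over-sampling technique. *Journal of Artificial Intelligence Research*, 16.

Elreedy, D., Atiya, A. F. and Kamalov, F. (2024). A theoretical distribution analysis of synthetic minority oversampling technique (SMOTE) for imbalanced learning. *Machine Learning*, 113.

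Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11.

Kamalov, F., Sulieman, H. and Pedrycz, W. (2026). Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23.

Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.

Sakho, A., Malherbe, E. and Scornet, E. (2026). Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. *AISTATS*. arXiv:2402.03819.

Vardanyan, E., Hunanyan, S., Galstyan, T., Minasyan, A. and Dalalyan, A. (2024). Statistically optimal generative modeling with maximum deviation from the empirical distribution. *ICML*.

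Xia, E. and Klusowski, J. M. (2026). Classification imbalance as transfer learning. arXiv:2601.10630.

# Supplementary Materials

## A MAIN PROOFS

The auxiliary Lemmas B.1–B.3 are stated and proved in Appendix B.

### A.1 Proof of Lemma 3.2

Let $G=\max_i\|X_i\|-\|Z\|$. Balls are strictly convex, so $G>0$ almost surely. The law $\mathbb P_R$ is $\mathbb P_1$ conditioned on $\{\max_i\|X_i\|\le R\}$, an event of probability $R^{dn}\ge2^{-dn}$. The integral in the lemma is therefore at most
$$\frac{2^{dn}}{\varepsilon}\,\mathbb E_1\int\mathbf 1\{\max_i\|X_i\|\le R\le\|Z\|+\varepsilon\}\,dR=2^{dn}\,\mathbb E_1(1-G/\varepsilon)_+ .$$
This tends to zero by dominated convergence. ∎

### A.2 Proof of Theorem 3.3

**A family of dented balls.** Choose $M\ge ch^{-(d-1)}$ unit vectors $\theta_1,\dots,\theta_M$ at mutual distance at least $16h$. Fix a smooth $\chi:\mathbb R^{d-1}\to[0,1]$ that equals $1$ on $\{\|x\|\le2\}$ and is positive exactly on $\{\|x\|<3\}$. Let $\kappa\in(0,1/2]$ be a small constant.

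For a given $j$ and a point $z$ with $z\cdot\theta_j>0$, let $x(z)$ be $h^{-1}$ times the projection of $z/\|z\|$ on $\theta_j^\perp$. When $\|x(z)\|<3$, set
$$y(z)=\frac{1-\|z\|}{\kappa h^2\chi(x(z))}.$$
For $n$ large, any two such points satisfy
$$\big\|z/\|z\|-z'/\|z'\|\big\|\le2h\,\|x(z)-x(z')\|. \tag{2}$$
Define the cell $A_j=\{\|x\|<3,\ 0\le y\le6\}$ and its core $T_j=\{\|x\|\le1,\ |y-3|\le1/2\}$. The cells are disjoint by (2). Both sets have volume of order $h^{d+1}=1/n$.

Let $U=\{a\in\mathbb R^{d-1}:\|a\|<1/3\}$ and $\Omega=U\times[1,5]$. Put $\ell_a(z)=y(z)-a\cdot x(z)$. The *dent* with parameter $\omega=(a,t)\in\Omega$ is $\{z\in A_j:\ell_a(z)<t\}$. The extra parameter $\omega=0$ stands for no dent.

Given $(\omega_1,\dots,\omega_M)$, remove the corresponding dents from $B(0,1)$. Over a dented cell, the resulting body has radial function $1-\kappa h^2\chi(x)(t+a\cdot x)$. Elsewhere its radial function is $1$. This function is smooth and within $C\kappa$ of $1$ in $C^2$ norm on the sphere, with $C$ independent of $\kappa$. For $\kappa$ small, the body is therefore convex, with curvatures in $[1/2,2]$. Its uniform density lies in $\mathcal F$ for $n$ large.

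**Testing for a jump at the boundary.** Fix $j$ and all parameters except $\omega=\omega_j$. Write $\mu_\omega,\nu_\omega,\mathbb P_\omega$ for the resulting laws, and set
$$\Delta_j(\omega)=|\nu_\omega-\mu_\omega|(A_j),\qquad\pi_j(\omega)=\mathbb P_\omega(Z\in A_j,\ Z\text{ is an }r\text{-copy}),$$
where $|\cdot|$ denotes the variation measure. Let $\lambda=r/(3h)\le1$ and $0<\delta\le\lambda$. For $\omega=(a,t)$, define
$$\phi_\omega(z)=\mathbf 1_{T_j}(z)\big(\mathbf 1\{0\le\ell_a(z)-t\le\delta\}-\mathbf 1\{0<t-\ell_a(z)\le\delta\}\big).$$
This function compares a thin layer inside the boundary with a thin layer outside. On $T_j$ we have $\ell_a\in[2,4]$, so $[\ell_a-\delta,\ell_a+\delta]\subset[1,5]$.

Let $m_a=\min\{\ell_a(X_i):X_i\in A_j\}$, with $\min\emptyset=\infty$. The sample misses the dent $(a,t)$ exactly when $t\le m_a$. Under $\mathbb P_0$, this event has a probability $s_\omega$ with $1\ge s_\omega\ge(1-C/n)^n\ge c$. Conditioning $\mathbb P_0$ on it gives $\mathbb P_\omega$. Thus
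$$s_\omega\int\phi_\omega\,d\nu_\omega=\mathbb E_0\big[\phi_\omega(Z)\mathbf 1\{t\le m_a\}\big].$$
Put $G(a)=\ell_a(Z)-m_a$. Integrating first over $t$ and then over $a$ gives
$$\int_\Omega s_\omega\int\phi_\omega\,d\nu_\omega\,d\omega=\mathbb E_0\Big[\mathbf 1_{T_j}(Z)\int_U(\delta-|G(a)|)_+\,da\Big]. \tag{3}$$
The true law $\mu_\omega$ gives no mass to $\{\phi_\omega=-1\}$ and has density at least $1/c_d$ on $\{\phi_\omega=1\}$. Hence
$$\int_\Omega s_\omega\int\phi_\omega\,d\mu_\omega\,d\omega\ \ge\ c\,\delta\,\mathrm{Vol}(T_j)\ \ge\ c\,\delta/n. \tag{4}$$

**Non-copies contribute little to (3).** Suppose that $Z\in T_j$ is not an $r$-copy. If $A_j$ contains no sample, the contribution is zero. Otherwise,
$$G(a)=\max_{i:X_i\in A_j}\{y(Z)-y(X_i)+a\cdot v_i\},\qquad v_i=x(X_i)-x(Z).$$
Suppose that $|G(a)|<\delta$ for some $a\in U$, and that an index $i$ attaining the maximum has $\|v_i\|<\lambda$. Then $\chi=1$ at both $x(Z)$ and $x(X_i)$, and $|y(Z)-y(X_i)|\le\delta+\lambda/3\le2\lambda$. By (2),
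$$\|Z-X_i\|\le2\kappa h^2\lambda+2h\lambda\le3h\lambda=r,$$
a contradiction. Lemma B.1 therefore applies, and the integral over $U$ in (3) is at most $C\delta^2/\lambda$. If $Z$ is an $r$-copy, we simply bound this integral by $C\delta$.

**Conclusion.** The left sides of (3) and (4) differ by at most $\int_\Omega\Delta_j(\omega)\,d\omega$. Also $\nu_0(T_j)\le C/n+\Delta_j(0)$. Therefore
$$\frac{c\delta}{n}\le\int_\Omega\Delta_j(\omega)\,d\omega+\frac{C\delta^2}{\lambda}\Big(\frac1n+\Delta_j(0)\Big)+C\delta\,\pi_j(0).$$
Take $\delta$ to be a small constant multiple of $\lambda$, so that $C\delta^2/(\lambda n)$ is at most half the left side. This yields
$$\frac{c\lambda}{n}\le\int_\Omega\Delta_j(\omega)\,d\omega+\Delta_j(0)+\lambda\,\pi_j(0).$$

Now draw the $\omega_j$ independently, each equal to $0$ with probability $1/2$ and uniform on $\Omega$ otherwise. The last display holds for all values of the other parameters, so $\mathbb E[\Delta_j+\lambda\pi_j]\ge c\lambda/n$. Summing over the disjoint cells,
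$$\mathbb E\big[2b(f)+\lambda\,p_r(f)\big]\ \ge\ c\lambda M/n\ \ge\ c\lambda h^2 .$$
Some body in the family satisfies this inequality without the expectation. Dividing by $\lambda h^2=rh/3$ completes the proof. ∎

### A.3 Proof of Lemma 3.4

Pack $M\asymp r^{-d}$ disjoint cubes of diameter $r$ in $B(0,1)$. Fix a nonzero smooth function $\psi$, compactly supported in the open unit cube, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_j$ be its copy on cube $j$, obtained by an affine change of variable.

For independent uniform signs $\epsilon_j$, set $\phi=\sum_j\epsilon_j\psi_j$ and
$$f=c_d^{-1}(1+\eta\phi)\mathbf 1_{B(0,1)},\qquad\eta=\kappa r^\beta.$$
For a small constant $\kappa$ and $n$ large, we have $f\in\mathcal F$ and $\eta\le1/2$. Moreover $\int\phi\,d\mu\ge c\eta$.

Let $N_j$ be the number of samples in cube $j$. The likelihood factorizes over the cubes, so
$$\big|\mathbb E[\epsilon_j\mid X_1,\dots,X_n]\big|=\Big|\tanh\sum_i\operatorname{artanh}(\eta\psi_j(X_i))\Big|\le2\eta N_j .$$
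Given the samples, $Z$ is independent of the signs. If it falls in a cube with $N_j\ge1$, it is an $r$-copy. With $m=\lceil\log n\rceil$, we obtain
$$\mathbb E\,\phi(Z)\le2\eta\big(mp+n\,\mathbb P(\max_jN_j\ge m)\big).$$
Since $nr^d\le\alpha^d$,
$$n\,\mathbb P(\max_jN_j\ge m)\le nM(Cnr^d)^m/m!\le n^2C^m/m!\to0.$$
For $p\le c/\log n$ with $c$ small, it follows that $2\,\mathbb E\,b(f)\ge\mathbb E\int\phi\,d(\mu-\nu)\ge c\eta$. ∎

### A.4 Proof of Proposition 3.6

Let $\tau=(K/n)^{1/d}$. For $z\in B(0,1)$ and $s\le2$, the set $B(z,s)\cap B(0,1)$ contains a ball of radius $s/2$. Thus $(s/2)^d\le\mu(B(z,s))\le s^d$.

**SMOTE.** The central point and its selected neighbor have joint density
$$\frac{n-1}{K}f(z)f(z')\,\mathbb P\Big[\mathrm{Bin}\big(n-2,\mu(B(z,\|z-z'\|))\big)<K\Big]\le C\tau^{-d}e^{-c\|z-z'\|/\tau},$$
by Chernoff's bound. Let $t=1-\|z\|$ and $t'=1-\|z'\|$. By convexity of the norm,
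$$1-\|Z\|\ge\min(t,t')+W|t-t'|,$$
where $W$ is uniform on $[0,1]$. Given the pair, the event $\{1-\|Z\|\le\varepsilon\}$ thus has probability at most $\mathbf 1\{\min(t,t')\le\varepsilon\}\,(\varepsilon/|t-t'|)^{1/2}$.

Both bounds are symmetric in $(z,z')$, so we may assume $t\le\varepsilon$ at the cost of a factor $2$. The integral of $z'\mapsto e^{-c\|z-z'\|/(2\tau)}$ over any sphere is at most $C\tau^{d-1}$. Also $\|z-z'\|\ge|t-t'|$. Integrating $z'$ in polar coordinates gives
$$\mathbb P(1-\|Z\|\le\varepsilon)\le C\varepsilon\int_{\mathbb R}\frac{e^{-c|u|/(2\tau)}}{\tau}\Big(\frac{\varepsilon}{|u|}\Big)^{1/2}du\le C\varepsilon\,(\varepsilon/\tau)^{1/2}.$$
The same shell has $\mu$-mass at least $\varepsilon$. Taking $\varepsilon$ to be a small constant multiple of $\tau$ gives $b(f)\ge c\tau$.

**MGS.** With probability at least $\tau$, we have $\|X_c\|\ge1-\tau$. Let $s$ be the distance from $X_c$ to its $(K+1)$-th neighbor. Given $X_c$, the ball $B(X_c,\tau/2)$ contains on average at most $K/4$ other samples. By Markov's inequality, $s\ge\tau/2$ with probability at least $3/4$.

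Condition on such $X_c$ and $s$, and let $\theta=X_c/\|X_c\|$. The $K$ neighbors are i.i.d. and uniform on $B(X_c,s)\cap B(0,1)$, so their projections on $\theta$ have variance at least $cs^2$. Let $Y_0,\dots,Y_K$ be the projections of $X_c$ and its neighbors. Their mean is at least $1-3s$. Their empirical variance is $(K+1)^{-2}\sum_{k<l}(Y_k-Y_l)^2$, which is at most $s^2$ and has expectation at least $cs^2$. It therefore exceeds $cs^2/2$ with probability bounded below.

On this event, the Gaussian variable $\theta\cdot Z$ exceeds $1$ with probability bounded below. Hence $b(f)\ge\mathbb P(\|Z\|>1)\ge c\tau$. ∎

### A.5 Proof of Theorem 4.1

Algorithm 1 never returns an $r$-copy, by the first fact listed in Section 4.1. We bound the bias of both versions together, and then the copy rate of the lazy version.

**Conditioning.** By symmetry, take $X_c=X_n$. Fix a chart $j$ and a color $i$, and consider the event that this chart is drawn and $X_n$ has this color. Let $\Gamma$ be the set of points of color $i+2$. For $n$ large, $1-\mu(\Gamma)\ge c$.

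Condition on the indices and positions of those among $X_1,\dots,X_{n-1}$ that lie in $\Gamma$. This determines $H$, $\Psi$ and $D=g_{\mathcal X}-g_H\ge0$. The other $N\le n-1$ of these points are i.i.d. with law $\mu(\cdot\mid\Gamma^c)$. The point $X_n$ is independent of them and has law $\mu$.

Write $\zeta=(x,t)$ for flattened coordinates, and let $\tilde f=f\circ\Psi^{-1}$. Set $f^\circ=\tilde f$ for Algorithm 1, and $f^\circ=\tilde f\,\mathbf 1\{t\le0\}$ for the lazy version. Define
$$F=(w_j\circ\Psi^{-1})f^\circ,\qquad u(\zeta)=\frac{n}{1-\mu(\Gamma)}\int_Qf^\circ(\zeta+\xi)\,d\xi .$$
If $\zeta$ has color $i$, no sample in $\Gamma$ blocks the box $\zeta+Q$. Each of the $N$ other points blocks it with probability $u(\zeta)/n\le\bar p$, where $\bar p=Cr^d$.

Let $\Pi_k$, $\gamma$ and $k_0=\lfloor1/\bar p\rfloor$ be as in Lemma B.3. On points of color $i$, the central points that are moved have sub-density $F$ before the move. After the move, their sub-density $q$ satisfies
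$$q(\zeta)\ge\sum_{k=1}^{k_0}\frac12\sum_{\sigma=\pm1}F(\zeta+\sigma kv)\,\Pi_k\big(u(\zeta),u(\zeta+\sigma v),\dots,u(\zeta+\sigma(k-1)v)\big). \tag{5}$$
Indeed, the term $(k,\sigma)$ corresponds to a point that starts at $\zeta+\sigma kv$, passes $k-1$ blocked boxes and stops at $\zeta$.

Central points that are not moved contribute equally to $\mu$ and $\nu$. Since $b(f)=\sup_A(\mu-\nu)(A)$ and $F$ vanishes outside $\Psi(V_j)$,
$$b(f)\le\sum_{j,i}\mathbb E\int_{\Psi(V_j)\cap\{\text{color }i\}}(F-q)_+ . \tag{6}$$

**Cancellation of first-order terms.** For a function $\phi$ and $l\ge1$, set
$$\mathcal R_l\phi(\zeta)=|\phi(\zeta+lv)+\phi(\zeta-lv)-2\phi(\zeta)|+\sum_{\sigma=\pm1}|\phi(\zeta+\sigma lv)-\phi(\zeta)|^2 .$$
By Lemma B.3, the map $(a,u_0,\dots,u_{k-1})\mapsto a\,\Pi_k(u_0,\dots,u_{k-1})$ has first and second partial derivatives bounded by $C\gamma^k$ on $[0,C_2]\times[0,n\bar p]^k$. Expand it around $(F(\zeta),u(\zeta),\dots,u(\zeta))$ and average over $\sigma$. The linear terms become second differences. By Cauchy–Schwarz, the remainder is at most $Ck\gamma^k$ times the sum of the squared first differences.

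The $k$-th term of (5) therefore differs from $F(\zeta)\,\Pi_k(u(\zeta),\dots,u(\zeta))$ by at most $Ck\gamma^k(\mathcal R_kF+\sum_{l<k}\mathcal R_lu)(\zeta)$. Summing over $k$ and using Lemma B.3(iii),
$$(F-q)_+\le C\gamma^{k_0}+C\sum_{k\ge1}k\gamma^k\Big(\mathcal R_kF+\sum_{l<k}\mathcal R_lu\Big). \tag{7}$$
Here $\gamma^{k_0}\le Cr^2$. Since $n\,\mathrm{Vol}(Q)\le C$, Jensen's inequality bounds $\mathcal R_lu(\zeta)$ by $C$ times the average of $\mathcal R_lf^\circ$ over $\zeta+Q$. With $\mathcal W=\Psi(V_j)+Q$, this gives
$$\int_{\Psi(V_j)}\mathcal R_lu\le C\int_{\mathcal W}\mathcal R_lf^\circ. \tag{8}$$

**Regularity along the slide.** Let $S=\int_{\|x\|\le\rho/3}|\partial_1D|$ for Algorithm 1, and $S=0$ for the lazy version. We claim that, for all $l\ge1$,
$$\int_{\mathcal W}(\mathcal R_lF+\mathcal R_lf^\circ)\le Cl^2(r^\beta+rS). \tag{9}$$
Let $c_0$ be a small constant. If $lr>c_0$, the claim holds because its left side is bounded and $l^2r^\beta\ge c_0^2$.

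Suppose that $lr\le c_0$, and put $s=4lr$. The map $\Psi^{-1}$ is $(1+\Lambda)$-Lipschitz. For $c_0$ small and $\zeta\in\mathcal W$, the preimages $z,z_\pm$ of $\zeta,\zeta\pm lv$ thus lie in $\{\|x\|\le\rho/4,\ y\ge-\rho/2\}$. By (1), at these three points both $F$ and $f^\circ$ have the form
$$(\psi\circ\Psi^{-1})\,\mathbf 1\{t\le D^\circ(x)\}.$$
Here $\psi\in\{w_j\varphi,\varphi\}$ has bounded $\beta$-Hölder norm. The function $D^\circ$ equals $D$ for Algorithm 1 and $0$ for the lazy version.

Let $e_1$ be the first basis vector. The set where the three indicators are not all equal has volume at most
$$\sum_{\sigma=\pm1}\int_{\|x\|\le\rho/4}|D^\circ(x+\sigma se_1)-D^\circ(x)|\,dx\le2sS,$$
and the integrand of (9) is bounded on it.

Off this set, we use $\|z_\pm-z\|\le Cs$ and $\|z_++z_--2z\|=\Theta(x)$, where
$$\Theta(x)=|g_H(x+se_1)+g_H(x-se_1)-2g_H(x)|.$$
The Hölder condition, with a first-order Taylor expansion when $\beta>1$, bounds the integrand by $C(s^\beta+\Theta(x))$. On each line parallel to $e_1$ within $\{\|x\|\le\rho/2\}$, the derivative of $g_H$ is monotone and varies by at most $2\Lambda$. So $\Theta$ integrates to at most $2\Lambda s^2$ along the relevant part of the line. Since $\mathcal W$ is bounded, (9) follows.

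Combining (6)–(9) gives
$$b(f)\le C\sum_{j,i}(r^\beta+r\,\mathbb ES).$$
Lemma B.2 gives $\mathbb ES\le Ch$ for Algorithm 1. This proves both bias bounds.

**Copy rate of the lazy version.** Keep the same conditioning, and let $S'=\int_{\|x\|\le\rho/4}D$. The probability that chart $j$ is drawn with an exposed central point of color $i$ is at most $C_2S'$.

Suppose instead that a central point at $\zeta$ moves $k$ steps in direction $\sigma$ and becomes an $r$-copy. Then the first $k-1$ boxes contain unexposed samples, and the $k$-th contains an exposed one. By inequality (10) in Appendix B.3, this has probability at most
$$C\gamma^{k-1}\,n\int_Q(\tilde f-f^\circ)(\zeta+\sigma kv+\xi)\,d\xi .$$
Integrate against $F(\zeta)\,d\zeta$. When $kr\le c_0$, we have $\tilde f-f^\circ\le C_2\mathbf 1\{0<t\le D(x),\ \|x\|\le\rho/4\}$ at all points involved, so the result is at most $C\gamma^kS'$. For larger $k$, it is at most $C\gamma^k$.

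The sum over $k$ is at most $C(S'+r^2)$. For $n$ large we have $r\le h$, and Lemma B.2 gives $\mathbb ES'\le Ch^2$. Summing over $j$ and $i$ yields $p_r(f)\le Ch^2$. ∎

## B TECHNICAL LEMMAS

### B.1 Level sets of a steep convex function

**Lemma B.1.** *Let $U\subset\mathbb R^{d-1}$ be an open ball of radius $1/3$, and let $G(a)=\max_i(b_i+a\cdot v_i)$ be a finite maximum. Suppose that whenever $a\in U$ and $|G(a)|<\delta$, every index attaining the maximum has $\|v_i\|\ge\lambda>0$. Then $\mathrm{Vol}\{a\in U:|G(a)|<\delta\}\le C\delta/\lambda$.*

*Proof.* Let $\mathcal H^{d-2}$ be Hausdorff measure, which is counting measure when $d=2$. The coarea formula gives
$$\lambda\,\mathrm{Vol}\{a\in U:|G(a)|<\delta\}\le\int_{-\delta}^{\delta}\mathcal H^{d-2}(U\cap\{G=s\})\,ds.$$
For $|s|<\delta$, no point of $U\cap\{G=s\}$ is a local maximum of $G$, since an active slope is nonzero. This set therefore lies in the boundary of the convex set $\overline U\cap\{G\le s\}$. When that convex set is nonempty, the projection onto it is $1$-Lipschitz and maps $\partial U$ onto its boundary. The integrand is thus at most $\mathcal H^{d-2}(\partial U)$. ∎

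### B.2 Error of the hull built from one color

**Lemma B.2.** *With the notation of Appendix A.5, for $n$ large,*
$$\mathbb E\int_{\|x\|\le\rho/3}|\partial_1D|\le Ch,\qquad\mathbb E\int_{\|x\|\le\rho/4}D\le Ch^2 .$$

*Proof.* We begin with a net argument, as in Brunel (2020). Bronshtein (1976) shows that the compact convex subsets of $B(0,1)$ have an $\varepsilon$-net $\mathcal N$ in Hausdorff distance with $\log|\mathcal N|\le C\varepsilon^{-(d-1)/2}$.

Enlarge each member of the net by $\varepsilon$. One of the enlarged sets $H'$ satisfies $H\subset H'\subset H+B(0,2\varepsilon)$, so $\mu(H'\setminus H)\le C\varepsilon$ by Steiner's formula. None of $X_1,\dots,X_{n-1}$ lies in $\Gamma\setminus H'$. A union bound gives $\mathbb P(\mu(\Gamma\setminus H')>s)\le|\mathcal N|e^{-(n-1)s}$. Taking $\varepsilon=h^2$,
$$\mathbb E\,\mu(\Gamma\setminus H)\le C\varepsilon+\frac{1+\log|\mathcal N|}{n-1}\le Ch^2.$$
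Let $I$ be the integral of $D$ over the points of color $i+2$ in $\{\|x\|\le\rho/2\}$. By (1), $I\le\mu(\Gamma\setminus H)/C_1$. Hence $\mathbb EI\le Ch^2$.

Next we interpolate between $D$ and its second derivative, as in the Landau–Kolmogorov inequality. For $n$ large, $4r\le h$, so some $s\in[h,2h]$ is a multiple of $4r$. For each $x$, let $x'$ be the point of color $i+2$ among $x+mre_1$, $0\le m\le3$. Let $x''=x'+se_1$, which has the same color.

The ratio $(D(x'')-D(x'))/s$ is an average of $\partial_1D$ over part of the segment $[x,x+3he_1]$. For almost every $x$, therefore,
$$|\partial_1D(x)|\le\frac{D(x')+D(x'')}{h}+\operatorname*{osc}_{[x,\,x+3he_1]}\partial_1D .$$
On $\{\|x\|\le\rho/2\}$, the function $D$ is a difference of two concave $\Lambda$-Lipschitz functions. So $\partial_1D$ has variation at most $4\Lambda$ on each line parallel to $e_1$, and the oscillation term integrates to at most $Ch$. The maps $x\mapsto x'$ and $x\mapsto x''$ are piecewise translations and are at most four-to-one. Thus
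$$\int_{\|x\|\le\rho/3}|\partial_1D|\le8I/h+Ch.$$

Finally, $D(x)\le D(x')+\int_0^{3r}|\partial_1D(x+te_1)|\,dt$, which gives
$$\int_{\|x\|\le\rho/4}D\le4I+3r\int_{\|x\|\le\rho/3}|\partial_1D|.$$
Taking expectations proves both bounds. ∎

### B.3 Occupancy probabilities

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for i.i.d. points and disjoint sets $B_1,\dots,B_m$,
$$\mathbb P(\text{every }B_l\text{ is occupied})\le\prod_{l=1}^m\mathbb P(B_l\text{ is occupied}). \tag{10}$$

**Lemma B.3.** *Let $N\le n$, $0<\bar p\le1/2$ and $n\bar p\le C_0$. Put $k_0=\lfloor1/\bar p\rfloor$ and $\gamma=1-4^{-C_0}$. For $k\le k_0$, throw $N$ balls independently, each landing in box $l\in\{0,\dots,k-1\}$ with probability $u_l/n\le\bar p$ and elsewhere otherwise. Let $\Pi_k(u_0,\dots,u_{k-1})$ be the probability that box $0$ is empty and the other $k-1$ boxes are occupied. Then:*

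*(i) any $m$ given boxes are all occupied with probability at most $\gamma^m$;*

*(ii) $\Pi_k$ and its partial derivatives of orders one and two are bounded by $4\gamma^{k-3}$ in absolute value;*

*(iii) $\sum_{k=1}^{k_0}\Pi_k(u,\dots,u)\ge1-\gamma^{k_0}$ for every $u\in[0,n\bar p]$.*

*Proof.* A box is empty with probability at least $(1-\bar p)^n\ge4^{-C_0}$. So (i) follows from (10).

The function $\Pi_k$ is a polynomial. Its derivative in $u_l$ is $N/n$ times the difference of two probabilities of the same event, with the first ball placed either in box $l$ or elsewhere. Likewise, a second derivative is $N(N-1)/n^2$ times a signed sum of four such probabilities, with two balls placed. In each case the remaining balls must occupy at least $k-3$ given boxes. Part (i) then gives (ii).

When all boxes have the same probability, symmetry shows that $\Pi_k(u,\dots,u)$ is the probability that the first empty box in a row of $k_0$ boxes is the $k$-th. The sum in (iii) is thus the probability that some box in the row is empty, and (i) concludes. ∎
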